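# The distribution-free minimax rate of convex regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well one can compete, under the square loss, with the best convex Lipschitz function on $[0,1]^d$ when the labels are bounded and nothing else is assumed about the data. For $d\ge5$ the universal estimation error of this class is of order $n^{-2/d}$. We prove that, up to logarithmic factors, the minimax estimation error is $n^{-4/9}$ for $d=5$ and $n^{-4(d-1)/(d(2d-3))}$ for $d\ge6$. Uniform convergence therefore misses the optimal exponent in all these dimensions, and misspecification changes the exponent exactly when $d\ge6$. The same rates hold for differences of convex functions.

## 1 Background

The estimation error of a trained model is the amount by which its risk exceeds that of the best model in a hypothesis space. Since the distribution of the data is unknown, one wants bounds that hold for every distribution. This paper finds the best possible such bound for convex functions.

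Let $\Omega=[0,1]^d$, and let $(X_i,Y_i)$, $1\le i\le n$, be independent with a common law $\mu$ on $\Omega\times[-2,2]$. The risk of a function $h$ is $\mathcal E(h)=\mathbb E_\mu(Y-h(X))^2$. Our hypothesis space is
$$\mathcal C=\{h:\Omega\to[-1,1]\ :\ h\text{ is convex and 1-Lipschitz}\}.$$

E and Wang [8] control the empirical risk minimizer through the *universal estimation error*. This is the expected supremum of the empirical process over the excess loss class, maximized over $\mu$. They single out $\mathcal C$ with $d\ge5$ as a class for which it is roughly $n^{-2/d}$, much larger than $n^{-1/2}$.

The difficulty of the learning problem itself is measured by the *minimax estimation error*, also called the minimax regret:
$$V_n(\mathcal H)=\inf_{\hat h}\ \sup_\mu\ \Big\{\mathbb E\,\mathcal E(\hat h)-\inf_{h\in\mathcal H}\mathcal E(h)\Big\}.$$
Here the estimator may return any function. The regression function need not be convex, and the law of $X$ is unknown and may be singular.

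To our knowledge, the best earlier bounds come from Rakhlin, Sridharan and Tsybakov [13]. For $d\le4$ their results give the rate $n^{-4/(d+4)}$, with an extra logarithm at $d=4$. For $d\ge5$ their upper bound is again $n^{-2/d}$. From below, one has the classical bound $n^{-4/(d+4)}$ and, by the remark after [13, Theorem 7], the bound $n^{-2/(d-2)}$ up to logarithms. This leaves a polynomial gap for every $d\ge5$. We close it, and for $d\ge6$ the answer is none of these three rates.

**Theorem 1.1** *Let $d\ge5$, and put*
$$\alpha_5=\frac49,\qquad \alpha_d=\frac{4(d-1)}{d(2d-3)}\quad(d\ge6).$$
*There are constants $c,C>0$, depending only on $d$, such that for all large $n$*
$$c\,n^{-\alpha_d}(\log n)^{-2}\le V_n(\mathcal C)\le V_n(\mathcal C-\mathcal C)\le C\,n^{-\alpha_d}(\log n)^{C}.$$

The exponent has a geometric explanation. Cut $\Omega$ into about $n$ cubes. In each cube a convex function can have a crease of height $n^{-2/d}$ along a curved hypersurface. If the inputs lie within relative distance $\tau$ of the hypersurface, the crease can lower the risk by $n^{-2/d}\tau$. A learner profits essentially only when the test point is within relative distance $\tau$ of a training point, which has probability $\tau^{d-1}$. By adding false coincidences, the distribution can reduce this profit to its square. Balancing $n^{-2/d}\tau=\tau^{2d-2}$ gives $\alpha_d$ for $d\ge6$.

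Most of the work is to show that no distribution is worse. We do not determine the power of the logarithm, and our estimator is not computationally efficient.

## 2 Preliminaries

Throughout, $p=d/2$, $L=\log n$, and $n$ is large. Constants $c,C$ depend only on $d$. We write $u\lesssim v$ if $u\le CL^Cv$, and $u\approx v$ if $u\lesssim v\lesssim u$. The same notation is used for symmetric matrices in the semidefinite order. For $A\subset\Omega$ we write $\mu(A)$ for $\mathbb P(X\in A)$. Set
$$\Omega'=[-1,2]^d,\qquad D=[-2,3]^d,\qquad \mathbb D=\{2^{-j}:j\ge0\}\cap[1/n,1],\qquad \kappa(t)=t^{-p}/n.$$

### 2.1 Covering numbers and aggregation

We extend each $f\in\mathcal C$ to a convex 1-Lipschitz function on $D$ by $x\mapsto\min_{y\in\Omega}(f(y)+|x-y|)$. By Bronshtein's theorem [4], for $0<t\le1$ there is a set $\mathcal N_t\subset\mathcal C$ with
$$\log|\mathcal N_t|\le Ct^{-p}\tag{2.1}$$
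such that each $f\in\mathcal C$ has an approximation $f^t\in\mathcal N_t$ with $\sup_D|f-f^t|\le t$.

The next lemma is the standard bound for the progressive mixture rule [2, 6], applied after truncating the candidates to $[-2,2]$.

**Lemma 2.1** *Let $q_j$ be finitely many fixed functions, and suppose $\sum_je^{-b_j}\le1$. There is an estimator based on $n$ observations such that, for every $\mu$,*
$$\mathbb E\,\mathcal E(\hat h)\le\min_j\{\mathcal E(q_j)+Cb_j/n\}.$$

### 2.2 Cell averages

Averaging residuals over cells lowers the risk a little even when most cells contain no observation.

**Lemma 2.2** *Let $R$ be a function of $(X,Y)$ with $|R|\le5$. Let $b:\Omega\to[-1,1]$, and partition $\Omega$ into $N$ cells $Q$. Put*
$$m_Q=\mathbb E[R\,b(X)1_Q(X)],\qquad s=\sum_Q\frac{m_Q^2}{\mu(Q)+1/n}.$$
*Let $\hat b(x)$ be $b(x)$ times the average of $R_ib(X_i)$ over the observations in the cell of $x$, and zero if there are none. There is a deterministic $\lambda\in[0,1]$ such that, for an independent pair $(X,Y)$,*
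$$\mathbb E\big[R^2-(R-\lambda\hat b(X))^2\big]\ge c\min\{s,\ s^2\max(1,n/N)\}\ge c's^2.$$

*Proof* Discard cells of measure zero. Let $n_Q$ count the observations in $Q$. Since $\mathbb P(n_Q>0)\ge n\mu(Q)/(1+n\mu(Q))$,
$$s':=\mathbb E[R\hat b]=\sum_Q\mathbb P(n_Q>0)\frac{m_Q^2}{\mu(Q)}\ge s.$$
Conditioning on the counts gives $\mathbb E\hat b^2\le s'+25v$, where
$$v=\sum_Q\mu(Q)\,\mathbb E\big[1_{n_Q>0}/n_Q\big]\le\min(1,2N/n).\tag{2.2}$$
Here we used $\mathbb E[1/(n_Q+1)]\le1/(n\mu(Q))$. The choice $\lambda=s'/(s'+25v)$ gains at least $s'^2/(s'+25v)$. Finally, $s\le25$. □

### 2.3 Smoothing a convex function

For a positive definite matrix $M$, write $|z|_M=(z^\top Mz)^{1/2}$. A continuous matrix field $G$ on $\mathbb R^d$ is *regular* if $G\ge I$ and
$$(1-\rho)^2G(x)\le G(x+z)\le(1-\rho)^{-2}G(x)\quad\text{whenever }|z|_{G(x)}\le\rho<1.\tag{2.3}$$
Sums of regular fields are regular, and so are their multiples by numbers at least 1.

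Call $F:D\to\mathbb R$ *admissible* if it is convex with Lipschitz constant $\ell_F\le n^2$. Put $F^*(v)=\max_{y\in D}(v\cdot y-F(y))$, and define
$$\widetilde F(x)=\frac{|x|^2}2+\log\int_{|v|\le\ell_F+1}e^{v\cdot x-F^*(v)}\,dv,\qquad H_F=\nabla^2\widetilde F.$$
We also write $\Delta_zF(x)=F(x+z)+F(x-z)-2F(x)$.

**Lemma 2.3** *Let $F$ and $F'$ be admissible.*

*(a) On $D$ we have $|\widetilde F-F|\le CL$ and $|\nabla\widetilde F|\le\ell_F+C$. The field $H_F$ is regular, and $H_F\le n^5I$.*

*(b) There is an absolute $c_0\in(0,1)$ with the following property. If $|z|_{H_F(x)}\le c_0$, the Taylor polynomial of $\widetilde F$ at $x$ of degree $k\ge2$ approximates $\widetilde F(x+z)$ within $2^{-k}$.*

*(c) If $x\in\Omega'$ and $|z|_{H_F(x)}\le1/2$, then $\Delta_zF(x)\le CL$.*

*(d) Let $\lambda\ge1$. If $\Delta_zF'(x)\le\lambda(\Delta_zF(x)+8)$ for all $x\in\Omega'$ and $|z|\le1$, then $H_{F'}\le C\lambda^2L^2H_F$ on $\Omega'$.*

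*Proof* (a) For $x\in D$, the exponent $v\cdot x-F^*(v)$ is $C$-Lipschitz in $v$. Its maximum is $F(x)$, attained at a subgradient of norm at most $\ell_F$. Hence $F-C\le\widetilde F\le F+CL$.

The derivatives of the logarithmic term are the cumulants of a log-concave vector $\mathbf v$ with $|\mathbf v|\le\ell_F+1$. This gives the bounds on the gradient and Hessian. A centered log-concave real variable satisfies $|\mathbb E\xi^3|\le2(\mathbb E\xi^2)^{3/2}$ [5], so $\widetilde F$ is self-concordant. By [12, Theorems 4.1.6 and 4.1.7], self-concordance gives (2.3) and, for every $z$,
$$\widetilde F(x+z)-\widetilde F(x)-z\cdot\nabla\widetilde F(x)\ge|z|_{H_F(x)}-\log(1+|z|_{H_F(x)}).\tag{2.4}$$

(b) The variable $\xi=z\cdot(\mathbf v-\mathbb E\mathbf v)$ has standard deviation at most $c_0$. Log-concave variables have uniformly exponential tails on that scale, so $\mathbb Ee^{2|\xi|}\le3/2$ for small $c_0$. Thus $w\mapsto\log\mathbb Ee^{w\xi}$ is holomorphic and bounded by 1 on $|w|<2$. Cauchy's estimates give the claim.

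(c) We have $|z|\le1/2$, and (2.3) gives $\Delta_z\widetilde F(x)\le1$. Now use (a).

(d) If $|z|_{H_F(x)}=1/2$, then (a) and (c) give $\Delta_z\widetilde{F'}(x)\le C\lambda L$. By (2.4), $\Delta_z\widetilde{F'}(x)\ge|z|_{H_{F'}(x)}-1$. □

Several ideas in this paper have earlier sources. Improving each member of a net and then aggregating is the scheme of [13]. The self-concordance of log-Laplace transforms is due to Bubeck and Eldan [5]. Our packings by ellipsoids are a smooth version of the packings by Macbeath regions used in polytope approximation [1]. Lemma 3.1 uses the exponential mechanism [11] and the principle that its stability gives generalization [7]. Hiding rare coincidences behind heavy atoms, as in Lemma 4.2, goes back to lower bounds for closeness testing [3].

## 3 Upper bound

A fixed grid is poorly suited to an arbitrary $\mu$, which may put all its mass on the creases of a convex function. We first learn the shape of the cells from the inputs.

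### 3.1 Learning the geometry

**Lemma 3.1** *From $X_1,\dots,X_n$ one can construct a random convex function $\phi$ on $D$, with Lipschitz constant at most $CL^2$, such that the fields $A_\eta=H_{\phi/\eta}$, $\eta\in\mathbb D$, have the following properties. On $\Omega'$,*
$$A_\eta\gtrsim I/\eta,\qquad A_\eta\approx A_{2\eta}\quad(\text{if }2\eta\in\mathbb D).\tag{3.1}$$
*For every $\mu$ and every $f\in\mathcal C$, with probability at least $3/4$,*
$$\mu\{x:H_{f^t/t}(x)\not\le CL^2A_\eta(x)\}\le CL^3\Big(\frac\eta t+\kappa(t)\Big)\quad\text{for all }\eta\le t\text{ in }\mathbb D.\tag{3.2}$$

*Proof* Fix $\eta\le t$. Put $m=t/\eta$, and write $M_g=H_{g/t}$ for $g\in\mathcal N_t$. For a finite list $\mathbf g=(g_j)$ in $\mathcal N_t$, define
$$u(x,\mathbf g)=\frac1{C_1L}\max_{|J|\le d}\log\det\Big(I+\sum_{j\in J}M_{g_j}(x)\Big).$$
By Lemma 2.3(a), we can choose $C_1$ so that $0\le u\le1$. Draw $\mathbf g\in\mathcal N_t^m$ with probability proportional to $\exp\sum_{i=1}^nu(X_i,\mathbf g)$.

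Do this for every pair $\eta\le t$. Let $\phi$ be $|x|^2$ plus the sum, over all pairs, of the averages $m^{-1}\sum_jg_j$. There are $O(L^2)$ pairs, which gives the Lipschitz bound. Since $\Delta_z(\phi/\eta)\ge2|z|^2/\eta$, parts (c) and (d) of Lemma 2.3 give (3.1). Since $\phi/\eta-g_j/t$ is convex, part (d) also gives
$$M_{g_j}\le CL^2A_\eta\quad\text{on }\Omega'.\tag{3.3}$$

Return to one pair $(\eta,t)$. Let $\mathbf g^-$ be $\mathbf g$ without its last entry, and put
$$\delta(x,g)=u(x,(\mathbf g^-,g))-u(x,\mathbf g^-)\ge0.$$
We claim that, for an independent input $X_0$,
$$\mathbb E\,\delta(X_0,f^t)\le C(1/m+\kappa(t)).\tag{3.4}$$

Let $\mathbb E'$ refer to the experiment in which $X_0$ is included in the sum defining the law of $\mathbf g$. Because $0\le u\le1$, we have $\mathbb E\le e\,\mathbb E'$ on nonnegative variables. Put $\Gamma(g)=\sum_{i=0}^n\delta(X_i,g)$. By symmetry of the inputs,
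$$(n+1)\mathbb E'\delta(X_0,f^t)=\mathbb E'\Gamma(f^t).$$
Given the inputs and $\mathbf g^-$, the entry $g_m$ has law proportional to $e^\Gamma$. The quantity $\log\sum_ge^{\Gamma(g)}$ is the mean of $\Gamma$ under this law plus the entropy of the law. Hence
$$\mathbb E'\Gamma(f^t)\le\mathbb E'\Gamma(g_m)+\log|\mathcal N_t|.$$
For each $x$, there are at most $d$ entries of $\mathbf g$ whose deletion lowers $u(x,\mathbf g)$, and each lowers it by at most 1. The entries are exchangeable, so $\mathbb E'\Gamma(g_m)\le(n+1)d/m$. With (2.1), this proves (3.4).

Now suppose $\delta(x,f^t)\le1/(C_1L)$. Let $W=I+\sum_{j\in J}M_{g_j}(x)$ attain the maximum for $\mathbf g^-$. By the Cauchy–Binet formula, the determinant of a sum of positive semidefinite matrices is a sum of nonnegative terms, each involving at most $d$ of the summands. Therefore
$$\det(W+M_{f^t}(x))\le(d+1)\exp\big(C_1L\,u(x,(\mathbf g^-,f^t))\big)\le(d+1)e\det W.$$
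It follows that $M_{f^t}(x)\le(d+1)eW$, and (3.3) gives $M_{f^t}(x)\le CL^2A_\eta(x)$.

By (3.4) and Markov's inequality, the left side of (3.2) thus has expectation at most $CL(\eta/t+\kappa(t))$. A second use of Markov's inequality and a union bound over the pairs finish the proof. □

### 3.2 Partitions

Let $G$ be regular, and write $E(x,\rho)=\{y:|y-x|_{G(x)}\le\rho\}$. Choose a maximal set of centers in $\Omega$ whose ellipsoids of radius $1/10$ are disjoint. By (2.3), their ellipsoids of radius $1/4$ cover $\Omega$, because $(1+(10/9)^2)/10<1/4$. Assign each point to the first of these that contains it.

This gives a finite partition $\mathcal P(G)$ of $\Omega$. Each cell $Q$ has a center $x_Q$, and $Q\subset E(x_Q,1/4)\subset\Omega'$.

Put $c_1=c_0^2/d$. Given a second regular field $B$, call $Q$ *resolved* if $B(x_Q)\le c_1G(x_Q)$. Let $U(G)$ be the union of the resolved cells.

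**Lemma 3.2** *(a) At every point of an unresolved cell, $B\not\le(c_1/8)G$.*

*(b) The number of cells is at most $C\int_{\Omega'}\sqrt{\det G}$. The number of unresolved cells is at most $C\int_{\Omega'}\operatorname{tr}(G^{-1}B)\sqrt{\det G}$.*

*(c) If $G'$ is regular and $G'\approx G$ on $\Omega'$, each cell of $\mathcal P(G)$ meets $\lesssim1$ cells of $\mathcal P(G')$.*

*Proof* Suppose $B(y)\le(c_1/8)G(y)$ at some $y\in E(x_Q,1/4)$. Then $B(y)\le(c_1/4)G(x_Q)$, so $|x_Q-y|_{B(y)}\le1/8$. By (2.3), $B(x_Q)\le4B(y)$, and $Q$ is resolved.

This proves (a). It also shows that $\operatorname{tr}(G^{-1}B)\ge c_1/8$ throughout $E(x_Q,1/10)$ when $Q$ is unresolved. These ellipsoids are disjoint, and the integral of $\sqrt{\det G}$ over each is at least $c$. This proves (b).

If $Q'\in\mathcal P(G')$ meets $Q$, comparison at a common point gives $G'(x_{Q'})\approx G(x_Q)$. The disjoint small ellipsoids of such cells $Q'$ have volume $\gtrsim|E(x_Q,1)|$ and lie in $E(x_Q,\rho)$ for some $\rho\lesssim1$. Comparing volumes proves (c). □

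On $Q$ we use the coordinates $y=4G(x_Q)^{1/2}(x-x_Q)$. The *box* of $Q$ is the set where $y\in[-1,1]^d$; it contains $Q$. Let $k=\lceil2L\rceil$, and let $T_j$ be the Chebyshev polynomials. For $\nu\in\{0,\dots,k\}^d$, define cell by cell
$$b_{G,\nu}(x)=\prod_{i=1}^dT_{\nu_i}(y_i)\in[-1,1].$$

### 3.3 The estimator

**Theorem 3.3** *For $d\ge5$, we have $V_n(\mathcal C-\mathcal C)\lesssim n^{-\alpha_d}$.*

*Proof* Put $r=n^{-\alpha_d}$. We will use the inequalities
$$nr^{1+p/2}\ge1,\qquad (nr^p)^\beta\ge r\quad\text{for }\beta\in\mathcal B:=\Big\{\frac4{p-1},\ \frac{2p}{p-1},\ 4-\frac2p\Big\}.\tag{3.5}$$
The first says that $\alpha_d\le4/(d+4)$. For the second, if $d\ge6$ then $nr^p=n^{-1/(4p-3)}$, and equality holds for the largest element $4-2/p$ of $\mathcal B$. If $d=5$ then $nr^p=r^{1/4}$, and all elements of $\mathcal B$ are less than 4.

*Step 1: the candidates.* For $h=f_+-f_-$ with $f_\pm\in\mathcal C$, and for $\epsilon\in\mathbb D$, put
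$$h_\epsilon=\epsilon\Big(\widetilde{f_+^\epsilon/\epsilon}-\widetilde{f_-^\epsilon/\epsilon}\Big),\qquad B_\epsilon=H_{f_+^\epsilon/\epsilon}+H_{f_-^\epsilon/\epsilon}.$$
Then $|h_\epsilon-h|\le CL\epsilon$ on $D$. As $f_\pm$ vary, the pair $(h_\epsilon,B_\epsilon)$ takes at most $\exp(C\epsilon^{-p})$ values. Fix $\epsilon_0\in\mathbb D$ with $\sqrt r/2<\epsilon_0\le\sqrt r$.

We use three independent samples of size $n$, which affects only constants. The first produces the fields $A_\eta$. Let $G,G'$ range over the fields $4^jA_\eta$ with $\eta\in\mathbb D$ and $1\le4^j\le n^3$. Let $\lambda$ range over $n^{-1}\mathbb Z\cap[-n,n]$. We list the following functions for all choices of $f_\pm$ and of the parameters.

1. The functions $h_{\epsilon_0}+\lambda\hat b$. Here $\hat b$ is built from the second sample as in Lemma 2.2, using $R=Y-h_{\epsilon_0}(X)$, $b=b_{G,\nu}$, and the common refinement of $\mathcal P(G)$ and $\mathcal P(G')$.
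2. The functions $h_{\epsilon_0}+\lambda(h_\epsilon-h_{2\epsilon})1_Z$ with $\epsilon<\epsilon_0$. Here $Z$ is $U(G)$ or $U(G)\setminus U(G')$, where cells are resolved with respect to $B=B_\epsilon+B_{2\epsilon}$.

Aggregate this finite list on the third sample. By (2.1) and (3.5), the penalty in Lemma 2.1 can be taken to be $Cr$ for type 1 and $Cr+C\kappa(\epsilon)$ for type 2. The randomization in $\phi$ can be removed by averaging the output, since the loss is convex.

Now fix $\mu$ and $h=f_+-f_-$. Put
$$R=Y-h_{\epsilon_0}(X),\qquad a=\mathbb E[R(h-h_{\epsilon_0})].$$
Then $|R|\le5$ and $\mathcal E(h)\ge\mathcal E(h_{\epsilon_0})-2a$. If $a\le L^{C_*}r$, where $C_*\ge2$ will be chosen last, the candidate $h_{\epsilon_0}$ suffices. Assume from now on that $a>L^{C_*}r$.

Define the *gain* of a candidate as its reduction of the risk from $\mathcal E(h_{\epsilon_0})$, averaged over the second sample. For type 2, subtract the extra penalty $C\kappa(\epsilon)$. With probability at least $1/2$, (3.2) holds for both $f_+$ and $f_-$. We will show that on this event
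$$\text{some candidate has gain}\ \gtrsim a^2/r,\tag{3.6}$$
with constants independent of $C_*$. For large $C_*$ this gain is at least $4a$. Off the event we can still use $h_{\epsilon_0}$. Hence
$$\mathbb E\,\mathcal E(\hat h)\le\mathcal E(h_{\epsilon_0})-2a+Cr\le\mathcal E(h)+Cr,$$
as required. In proving (3.6) we ignore the rounding of $\lambda$, which costs $O(1/n)$.

*Step 2: choosing a scale and a set.* Telescope $h-h_{\epsilon_0}$ along dyadic scales down to order $r$. The remainder contributes at most $CLr\le a/2$ to $a$. So for some $\epsilon<\epsilon_0$ in $\mathbb D$, the function $g=h_\epsilon-h_{2\epsilon}$ satisfies
$$\mathbb E[Rg]\ge a/(CL),\qquad |g|\le CL\epsilon\ \text{ on }D.\tag{3.7}$$
Put $B=B_\epsilon+B_{2\epsilon}$, $S=a/\epsilon$ and $\theta=S/L^6$. By (3.7), $S\le CL^2$ and $\theta\le1$.

Let $t$ be the smallest element of $\mathbb D$ with $t\ge\epsilon$ and $\kappa(t)\le\theta$. Let $\eta_0\in\mathbb D$ satisfy $\theta t/2<\eta_0\le\theta t$. Both exist because $\theta\epsilon=a/L^6\ge2/n$.

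Since $|f_\pm^\epsilon-f_\pm^t|\le2t$ and $|f_\pm^{2\epsilon}-f_\pm^t|\le3t$, Lemma 2.3(d) gives $B\lesssim(t/\epsilon)^2B_t$ on $\Omega'$. By (3.2) and Lemma 3.2(a), there is therefore a power of four $\Lambda\ge1$, with $\Lambda\lesssim1$, such that
$$\mu\Big(\Omega\setminus U\big((t/\epsilon)^2\Lambda A_\eta\big)\Big)\le CL^3\Big(\frac\eta t+\kappa(t)\Big)\quad\text{for }\eta\le t.\tag{3.8}$$

Consider the sequence of $O(L)$ fields
$$\Lambda A_t,\ \Lambda A_{t/2},\ \dots,\ \Lambda A_{\eta_0},\ 4\Lambda A_{\eta_0},\ 16\Lambda A_{\eta_0},\ \dots,\ (t/\epsilon)^2\Lambda A_{\eta_0}.$$
It stops at $\Lambda A_{\eta_0}$ if $t=\epsilon$. By (3.1), consecutive fields are equivalent in the sense of $\approx$.

The unresolved cells of the last field have mass at most $CL^3\theta$. They contribute at most $Ca/L^2$ to $\mathbb E[Rg]$. Telescoping the indicators of the sets $U(\cdot)$ along the sequence, we find a set $Z$ with
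$$|\mathbb E[Rg1_Z]|\gtrsim a.\tag{3.9}$$
Either $Z=U(G)\setminus U(G')$ for two consecutive fields, in some order, or $Z=U(G)$ for the first field. In the latter case put $G'=G$. In both cases
$$G'=\omega\Lambda A_\eta,\qquad 1\le\omega\le(t/\epsilon)^2,\qquad \eta_0\le\eta\le t.$$

*Step 3: counting cells.* Let $N$ be the number of cells in the common refinement of $\mathcal P(G)$ and $\mathcal P(G')$. The set $Z$ is a union of such cells; let $K$ be their number.

The field $A_\eta+(\epsilon/\eta)B$ is the Hessian of a strictly convex function whose gradient has norm $\lesssim1/\eta$ on $\Omega'$. This gradient is injective, so a change of variables gives
$$\int_{\Omega'}\det\Big(A_\eta+\frac\epsilon\eta B\Big)\lesssim\eta^{-2p}.$$
For positive definite matrices, $\det(A+M)\ge(1+\operatorname{tr}A^{-1}M)\det A$. Also $\sqrt{\det A_\eta}\gtrsim\eta^{-p}$ by (3.1). Thus
$$\int_{\Omega'}\Big(1+\frac\epsilon\eta\operatorname{tr}(A_\eta^{-1}B)\Big)\sqrt{\det A_\eta}\lesssim\eta^{-p}.$$
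Parts (b) and (c) of Lemma 3.2 now give
$$N\lesssim\omega^p\eta^{-p},\qquad K\lesssim\omega^{p-1}\eta^{1-p}/\epsilon.\tag{3.10}$$
In the case $G'=G$, the second bound follows from the first, since then $\omega=1$ and $\eta=t\ge\epsilon$.

*Step 4: the signal in the cell averages.* On the box of a resolved cell $Q\in\mathcal P(G)$ we have $|x-x_Q|_{B(x_Q)}\le c_0$. In particular, the box lies in $D$. By Lemma 2.3(b), $g$ is within $C/n$ of a polynomial of degree $k$ on the whole box. This polynomial is bounded there by $CL\epsilon$, so its tensor Chebyshev coefficients are also bounded by $CL\epsilon$.

There are $(k+1)^d\lesssim1$ indices $\nu$, and $Z\subset U(G)$. By (3.9), some $b=b_{G,\nu}$ therefore satisfies $\sum_{Q\subset Z}|m_Q|\gtrsim S$, where the sum is over the common refinement. By the Cauchy–Schwarz inequality, the quantity $s$ of Lemma 2.2 satisfies
$$s\gtrsim\frac{S^2}{\mu(Z)+K/n}.\tag{3.11}$$

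*Step 5: the gain.* Put $w=na^p$. Since $a\ge r$ and $p\beta\ge2$, (3.5) gives
$$w^\beta=(a/r)^{p\beta}(nr^p)^\beta\ge a^2/r\quad\text{for }\beta\in\mathcal B.\tag{3.12}$$

Suppose first that $t>\epsilon$. By minimality of $t$, we have $t\approx(nS)^{-1/p}$, and also $\eta_0\approx St$. The inequality $a/S<t$ gives $w^{1/(p-1)}\lesssim S\lesssim1$. By (3.10),
$$K\lesssim(t/\epsilon)^{2p-2}\eta_0^{1-p}/\epsilon\approx t^{p-1}S^pa^{1-2p}.$$
Consequently
$$\frac{nS^2}K\gtrsim w^{2-1/p}S^{3-p-1/p}\gtrsim\min\{w^{2-1/p},\ w^{p/(p-1)}\},$$
where we evaluated the power of $S$ at the two ends of its range. Using $\mu(Z)\le1$ in (3.11), we get $s^2\gtrsim\min_{\beta\in\mathcal B}w^\beta$. Lemma 2.2 and (3.12) prove (3.6).

Suppose now that $t=\epsilon$. Then $\omega=1$, $a\lesssim\eta\le\epsilon$, and $\kappa(\epsilon)\le\theta\le2\eta/\epsilon$. By (3.8), $\mu(Z)\lesssim\eta/\epsilon$; this is trivial when $G'=G$. Put
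$$\rho=\frac{a^2}{\epsilon\eta}\ge\frac{a^2}r,\qquad y=n\eta^p\gtrsim w.$$

Adding the best multiple of $g1_Z$ to $h_{\epsilon_0}$ lowers the risk by
$$\frac{(\mathbb E[Rg1_Z])^2}{\mathbb E[g^21_Z]}\gtrsim\rho.$$
The multiplier has absolute value at most $25/|\mathbb E[Rg1_Z]|\le n$, so this is a candidate of type 2. If the reduction is at least twice the extra penalty, (3.6) follows. Otherwise $\rho\lesssim\epsilon^{-p}/n$. Substituting $\epsilon=a^2/(\rho\eta)$ gives
$$\rho\gtrsim(w^2/y)^{1/(p-1)}.\tag{3.13}$$

By (3.10) and (3.11), we have $n/N\gtrsim y$ and $s\gtrsim\rho\min(1,y)$. If $y\le1$, Lemma 2.2 gives a gain
$$\gtrsim(\rho y)^2\gtrsim(w^2y^{p-2})^{2/(p-1)}\gtrsim w^{2p/(p-1)},$$
which suffices by (3.12). If $y>1$, it gives a gain $\gtrsim\min(\rho,\rho^2y)$. We know that $\rho\ge a^2/r$, and (3.13) gives
$$\rho^2y\gtrsim w^{4/(p-1)}y^{(p-3)/(p-1)}.\tag{3.14}$$
For $d\ge6$ the last factor is at least 1, and (3.12) applies. For $d=5$ we have $y\le nr^{5/4}=1/r$ and $w=(a/r)^{5/2}r^{1/4}$. The right side of (3.14) is then at least $w^{8/3}r^{1/3}=(a/r)^{20/3}r\ge a^2/r$.

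This proves (3.6) in all cases. □

## 4 Lower bound

We now show that the exponent in Theorem 3.3 is sharp, already for $\mathcal C$.

**Theorem 4.1** *For $d\ge5$ and large $n$, we have $V_n(\mathcal C)\ge c\,n^{-\alpha_d}L^{-2}$.*

The proof uses two lemmas about a random probability measure $\pi$ on $\mathcal U\times\{\pm1\}$, where $\mathcal U$ is a cube. Given $\pi$, let $(U_i,\sigma_i)$, $i\ge0$, be independent with law $\pi$. Put
$$W_k=(U_0,U_1,\sigma_1,\dots,U_k,\sigma_k),\qquad e_k=\mathbb E[\sigma_0\mid W_k],\qquad\gamma_k=\mathbb E|e_k|.$$
Thus $\gamma_k$ measures how well a new sign can be predicted from $k$ examples. The first lemma turns a bound on $\gamma_k$ into a bound of order $\gamma_k^2$ on the possible reduction of the square loss.

**Lemma 4.2** *There is a random probability measure $\pi'$, with inputs in the same set as those of $\pi$, with the following property. Let $\bar\pi$ be $\pi$ or $\pi'$ according to a fair coin, and define $\bar e_k$ from $\bar\pi$. Then, for every $k\ge0$,*
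$$\mathbb E\,\bar e_k^2\le4^k(k+1)^{k+1}\gamma_k^2.$$

*Proof* Let $P_k$ be the law of $W_k$ for $\pi$. Let $\nu_k$ be the law of $(U_0,\dots,U_k)$ under the probability measure $|e_k|P_k/\gamma_k$, or under $P_k$ if $\gamma_k=0$.

To construct $\pi'$, choose $k$ with probability $2^{-k-1}$ and draw $(u_0,\dots,u_k)$ from $\nu_k$. Under $\pi'$, the input is a uniformly chosen entry of this list and the sign is an independent fair coin. The resulting law $P_k'$ of $W_k$ satisfies
$$P_k'\ge2^{-k-1}(k+1)^{-k-1}2^{-k}\,(\nu_k\otimes\#),$$
where $\#$ is counting measure on $\{\pm1\}^k$. On the other hand, $|e_k|P_k\le\gamma_k(\nu_k\otimes\#)$.

Since $\bar e_k=e_k\,dP_k/d(P_k+P_k')$, we obtain
$$|\bar e_k|\le2^{2k+1}(k+1)^{k+1}\gamma_k,\qquad\mathbb E|\bar e_k|=\gamma_k/2.$$
Multiplying these two bounds proves the lemma. □

Next we construct $\pi$. Let $\tau=2^{-J}$ with $J\ge1$. Fix a smooth function $\chi$ on $\mathbb R^{d-1}$ that equals 1 on $[-1,1]^{d-1}$ and vanishes outside $[-2,2]^{d-1}$. Let $l_{j,z}$ be independent random affine functions on $\mathbb R^{d-1}$ whose coefficient vectors have a fixed smooth, compactly supported density $q$. Define
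$$\psi(u)=\sum_{j=0}^J\ \sum_{z\in\{0,\dots,2^j\}^{d-1}}4^{-j}\chi(2^ju-z)\,l_{j,z}(2^ju-z).$$
At each level the supports have bounded overlap, so
$$|\psi|\le C,\qquad|\nabla\psi|\le C,\qquad\|\nabla^2\psi\|\le CJ.\tag{4.1}$$

Let $u$ be uniform on $[0,1]^{d-1}$, and let $\xi+d$ be an independent Binomial$(2d,1/2)$ variable. Given $\psi$, let $\pi$ be the law of
$$U=(u,\ \psi(u)+\tau\xi),\qquad\sigma=-(-1)^\xi.$$
The second difference of $|\cdot|$ on $\mathbb Z$ is 2 at the origin and zero elsewhere. Taking $2d-2$ further differences gives
$$\mathbb E[\sigma|\xi|]=2\cdot4^{-d}\binom{2d-2}{d-1}>0.\tag{4.2}$$
So the sign is correlated with a crease along the graph of $\psi$. It is nevertheless hard to predict.

**Lemma 4.3** *For this $\pi$, we have $\gamma_k\le C(k+1)^2J\tau^{d-1}$.*

*Proof* Condition on $u_0,\dots,u_k$. Let $\rho_1\le\rho_2$ be the two smallest distances from $u_0$ to the other points in the maximum norm, with missing distances set equal to 1. Call the nearest point $u_1$, if there is one.

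Suppose $\rho_1\rho_2\ge8\tau$. Choose $j$ with $\rho_2/8<2^{-j}\le\rho_2/4$; then $j\le J$. Choose $z\in\{0,\dots,2^j\}^{d-1}$ with $|2^ju_0-z|_\infty\le1$. Among $u_1,\dots,u_k$, only $u_1$ can lie in the support of $\chi(2^j\cdot-z)$.

We claim that there is an affine function $l$, with coefficient vector $v$ of norm at most $C$, such that
$$\varphi(u)=4^{-j}\chi(2^ju-z)\,l(2^ju-z)$$
vanishes at $u_1,\dots,u_k$ and satisfies $\varphi(u_0)\ge\rho_1\rho_2/64$. If none of these points lies in the support, take $l=1$. Otherwise take $l(y)=\pm(y_i-(2^ju_1-z)_i)$, where $i$ is a coordinate in which $u_0$ and $u_1$ differ by $\rho_1$. This proves the claim.

Condition also on $\xi_1,\dots,\xi_k$ and on all coefficient vectors except the vector $\vartheta$ of $l_{j,z}$. Put $\lambda=\tau/\varphi(u_0)$. Replacing $\vartheta$ by $\vartheta'=\vartheta+\lambda\xi_0v$ raises $\psi(u_0)$ by $\tau\xi_0$ and leaves $\psi(u_1),\dots,\psi(u_k)$ unchanged. Hence $W_k$ is a function of $\vartheta'$. Under our conditioning,
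$$\mathbb E\big|\mathbb E[\sigma_0\mid\vartheta']\big|=4^{-d}\Big\|\sum_{i=0}^{2d}(-1)^i\binom{2d}iq\big(\cdot-(i-d)\lambda v\big)\Big\|_{L_1}\le C\lambda^{2d},$$
because the sum is a finite difference of $q$ of order $2d$. By Jensen's inequality,
$$\gamma_k\le C\,\mathbb E\min\Big\{1,\Big(\frac\tau{\rho_1\rho_2}\Big)^{2d}\Big\}.\tag{4.3}$$

Given $u_0$, the distances to the other points are independent, and each is at most $y$ with probability at most $(2y)^{d-1}$. The product of two independent uniform variables on $[0,1]$ is at most $x$ with probability $x(1+\log(1/x))$. A union bound over pairs therefore gives
$$\mathbb P(\rho_1\rho_2\le y)\le C(k+1)^2y^{d-1}\log(2/y),\qquad0<y\le1.$$
This bound also holds for $k\le1$. Summing over dyadic values of $y$ in (4.3) proves the lemma. □

*Proof of Theorem 4.1* By (4.1), there is a constant $T$ such that all values of $U$ lie in $[-T,T]^d$. Put $\mathcal U=[-2T,2T]^d$. Fix a smooth function $\zeta$ that equals 1 on $[-T,T]^d$ and is supported in the interior of $\mathcal U$. Let $h_0(x)=|x|^2/(4d)$.

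Divide $\Omega$ into $N=\ell^{-d}$ cubes of side $\ell$, where $16n\le N\le Cn$. Identify each with $\mathcal U$ by translation and scaling, and give each an independent copy of $\bar\pi$. This defines a random distribution $\mu$: choose a cube uniformly, draw $(X,\sigma)$ from its measure, and set $Y=h_0(X)+\sigma$.

We first exhibit a good member of $\mathcal C$. On a cube whose coin selected $\pi$, put
$$g(u,y)=\epsilon\,\zeta(u,y)\,(y-\psi(u))$$
in local coordinates, where $\epsilon=c\ell^2/J$. On the other cubes put $g=0$. By (4.1), if $c$ is small then in the original coordinates $|g|\le1/2$, $|\nabla g|\le1/2$ and $\|\nabla^2g\|\le1/(2d)$. Hence $h_0\pm g\in\mathcal C$, and so
$$h=h_0+|g|=\max(h_0+g,\ h_0-g)\in\mathcal C.$$
In a cube of the first kind, $|g(X)|=\epsilon\tau|\xi|$. Averaging over $\mu$ and using (4.2),
$$\mathbb E\,\mathcal E(h)=1-\epsilon\tau\,\mathbb E[\sigma|\xi|]+\tfrac12\epsilon^2\tau^2\,\mathbb E\xi^2\le1-c\,n^{-2/d}\tau/J.\tag{4.4}$$

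For any estimator, the average risk is at least the expected conditional variance of the test sign, given the test input and the sample. Only observations in the cube of the test input affect this variance. Their number is independent of the local measures, and it equals $k$ with probability at most $(n/N)^k/k!$. Lemmas 4.2 and 4.3 give
$$\mathbb E\,\mathcal E(\hat h)\ge1-CJ^2\tau^{2d-2}\sum_{k\ge0}\frac{4^k(k+1)^{k+5}}{16^k\,k!}\ge1-CJ^2\tau^{2d-2}.\tag{4.5}$$
The series converges because $(k+1)^k/k!\le e^{k+1}$. Combining (4.4) and (4.5),
$$V_n(\mathcal C)\ge c\,n^{-2/d}\tau/J-CJ^2\tau^{2d-2}.$$
Take the largest dyadic $\tau$ with $\tau^{2d-3}\le c'n^{-2/d}L^{-3}$, where $c'$ is small. Then $J\le L$ for large $n$, and
$$V_n(\mathcal C)\ge c\,n^{-\frac2d\left(1+\frac1{2d-3}\right)}L^{-1-\frac3{2d-3}}.$$
This proves the theorem for $d\ge6$.

For $d=5$ we use the classical bound $V_n(\mathcal C)\ge cn^{-4/(d+4)}$. Let $\zeta_j$ be the copy of $\zeta$ on the $j$th cube of side $\ell$. For all choices of signs,
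$$h_0+c\ell^2\sum_j\pm\zeta_j\in\mathcal C.\tag{4.6}$$
Take these as regression functions, with $X$ uniform, $Y\in\{\pm1\}$, and $\ell$ of order $n^{-1/(d+4)}$. Changing one sign gives Kullback–Leibler divergence $O(n\ell^{d+4})=O(1)$ between the laws of the sample. Assouad's lemma [14, Section 2.7] then gives $V_n(\mathcal C)\ge c\ell^4$. □

Since $\mathcal C\subset\mathcal C-\mathcal C$, Theorems 3.3 and 4.1 together prove Theorem 1.1.

## 5 Application

### 5.1 Estimators inside the hypothesis space

The universal estimation error does give the right rate when the estimator must return a member of $\mathcal C$. The argument is a standard one; compare [10, Section 7].

**Proposition 5.1** *Let $d\ge5$. Among estimators with values in $\mathcal C$, the minimax estimation error is of order $n^{-2/d}$.*

*Proof* By (2.1) and [8, Theorem 3.3], the Rademacher average of $\mathcal C$ on any $m$ points is at most $Cm^{-2/d}$. Symmetrization and contraction give the upper bound for the empirical risk minimizer.

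For the lower bound, let $X$ be uniform on the centers $x_j$ of $N=\ell^{-d}$ cubes. At $x_j$, let $Y=h_0(x_j)+\sigma_j$, where the $\sigma_j$ are independent fair signs drawn once. By (4.6), some member of $\mathcal C$ has risk at most $1-cN^{-2/d}$. For any $\hat h\in\mathcal C$,
$$\mathcal E(\hat h)\ge1-\frac2N\sum_j\sigma_j(\hat h-h_0)(x_j).$$
Unobserved centers contribute zero to the expected sum, and observed centers contribute at most $Cn^{1-2/d}$. Taking $N/n$ of the order of a large constant gives the claim. □

By Theorem 1.1, for every $d\ge5$ all such estimators are suboptimal by a power of $n$.

### 5.2 The cost of misspecification

If the regression function belongs to $\mathcal C$, the rate $n^{-4/(d+4)}$ is attainable for every input distribution [13, Theorem 2]. Least squares misses this rate in high dimension [9, 15], but that is a defect of the method.

Theorem 1.1 locates the point at which the problem itself becomes harder. The exponent $4/(d+4)$ survives arbitrary misspecification if and only if $d\le5$. The table lists exponents of $1/n$.

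| $d$ | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|
| Well-specified model, $4/(d+4)$ | 0.444 | 0.400 | 0.364 | 0.333 | 0.286 |
| Arbitrary distribution, $\alpha_d$ | 0.444 | 0.370 | 0.312 | 0.269 | 0.212 |
| Universal estimation error, $2/d$ | 0.400 | 0.333 | 0.286 | 0.250 | 0.200 |

### 5.3 Boosting convex functions

Consider the boosting space of [8, Section 6.5] with base class $\mathcal C$:
$$\mathcal H=\Big\{\sum_{t=1}^T\lambda_tg_t\ :\ T\ge1,\ g_t\in\mathcal C,\ \sum_t|\lambda_t|\le1\Big\}.$$
Separating positive and negative coefficients shows that $\mathcal C\subset\mathcal H\subset\mathcal C-\mathcal C$. For $d\ge5$, its minimax estimation error is therefore also $n^{-\alpha_d}$ up to logarithmic factors, although the number of steps is unrestricted.

## References

1. Arya, S., da Fonseca, G.D., Mount, D.M.: On the combinatorial complexity of approximating polytopes. Discrete Comput. Geom. **58**, 849–870 (2017)
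2. Audibert, J.-Y.: Fast learning rates in statistical inference through aggregation. Ann. Stat. **37**, 1591–1646 (2009)
3. Batu, T., Fortnow, L., Rubinfeld, R., Smith, W.D., White, P.: Testing closeness of discrete distributions. J. ACM **60**(1), Article 4 (2013)
4. Bronshtein, E.M.: ε-entropy of convex sets and functions. Sib. Math. J. **17**, 393–398 (1976)
5. Bubeck, S., Eldan, R.: The entropic barrier: exponential families, log-concave geometry, and self-concordance. Math. Oper. Res. **44**, 264–276 (2019)
6. Catoni, O.: Statistical Learning Theory and Stochastic Optimization. Lecture Notes in Mathematics, vol. 1851. Springer (2004)
7. Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A.: Preserving statistical validity in adaptive data analysis. In: Proceedings of STOC (2015)
8. E, W., Wang, Y.: Optimal convergence rate of the universal estimation error. Res. Math. Sci. **4**, 2 (2017)
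9. Kur, G., Gao, F., Guntuboyina, A., Sen, B.: Convex regression in multidimensions: suboptimality of least squares estimators. Ann. Stat. **52** (2024)
10. Liang, T., Rakhlin, A., Sridharan, K.: Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134 (2015)
11. McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: Proceedings of FOCS (2007)
12. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
13. Rakhlin, A., Sridharan, K., Tsybakov, A.B.: Empirical entropy, minimax regret and minimax risk. Bernoulli **23**, 789–824 (2017)
14. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
15. Wang, X.: Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456 (2026)
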